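# On lower Lipschitz and Hölder continuity of minimal points after a change of scales

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Pareto minimal points of a set in $\mathbb R^n$ do not depend on the scales in which the $n$ objectives are measured, but their rate of stability does. We ask which rates can be achieved for every compact set by a suitable choice of scales, with perturbations measured in the new scales. For two objectives the minimal points can always be made lower Lipschitz continuous. For $n\ge3$, a rate $\omega$ can always be achieved by scales that do not shrink distances if and only if $\int_0^1\omega(t)^{1-n}dt<\infty$. The new scales depend on the set and can be taken uniformly close to the old ones. In particular, for $n\ge 3$ every Hölder order below $1/(n-1)$ can be achieved. We exhibit a compact set for which no change of scales gives the order $1/(n-1)$.

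**Keywords:** minimal points, Lipschitz continuity, Hölder continuity, modulus of minimality, vector optimization.

**Mathematics Subject Classification:** 90C29, 90C31, 49J53.

## 1 Introduction

Consider $\mathbb R^n$, $n\ge2$, with the maximum norm, its closed unit ball $B$, and the Pareto cone $\mathcal K=\mathbb R^n_+$. The relations $z\le y$ and $z<y$ are understood in every coordinate, and $\mathbf 1=(1,\dots,1)$. A point $y\in A$ is *minimal*, $y\in\operatorname{Min}A$, if no other $z\in A$ satisfies $z\le y$. The sets $A,A'$ below are nonempty and compact, so they have the domination property (DP): $A\subset\operatorname{Min}A+\mathcal K$. The Hausdorff distance is denoted by $d_H$.

A *gauge* is a continuous nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ which vanishes exactly at $0$. We call $\operatorname{Min}$ *lower $\omega$-continuous at $A$* if, for some constant $L$,
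$$\operatorname{Min}A\subset\operatorname{Min}A'+L\,\omega\big(d_H(A,A')\big)B$$
for all $A'$ sufficiently close to $A$. The gauges $t$ and $t^\alpha$ give lower Lipschitz and lower Hölder continuity.

Lower continuity without a rate holds at every compact set (cf. [10]). The rate, however, can be arbitrarily bad, as a decreasing plane arc with a very flat end shows. Bednarczuk [1] obtained the Lipschitz rate when the modulus of minimality is at least linear, and Hölder rates under related growth conditions [2]. Other quantitative results rely on linear structure [3] or on coderivative conditions [5]. Genericity theorems, such as those in [7], give well-posedness after the problem has been replaced by a nearby one. The hypothesis of [1] forces $\operatorname{Min}A$ to be closed, and this fails for a dense set of problems in the class studied in [11].

In this paper we keep the problem and its solutions, and change only the scales of the objectives. A *rescaling* is a map
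$$\Phi(y)=(\varphi_1(y_1),\dots,\varphi_n(y_n)),$$
where each $\varphi_i$ is an increasing homeomorphism of $\mathbb R$. It preserves the order, so $\operatorname{Min}\Phi(A)=\Phi(\operatorname{Min}A)$. We call $\Phi$ *expanding* if each function $\varphi_i(t)-t$ is nondecreasing, and *$\varepsilon$-expanding* if moreover $0\le\varphi_i(t)-t\le\varepsilon$. An expanding rescaling shrinks no distance, so it cannot produce stability by compressing the unstable part of $\operatorname{Min}A$.

We prove the following, assuming nothing about $A$ beyond compactness.

- For $n=2$ and every $\varepsilon>0$, some $\varepsilon$-expanding $\Phi$ makes $\operatorname{Min}$ lower Lipschitz continuous at $\Phi(A)$ (Theorem 3.1).
- For $n\ge3$, the same holds for lower $\omega$-continuity if $\int_0^1\omega^{1-n}<\infty$ (Theorem 4.1).
- For each $n\ge3$ there is one compact set for which expanding rescalings give no gauge with a divergent integral. For this set, no rescaling at all gives a gauge that is $o\big((t\log\frac1t)^{1/(n-1)}\big)$ (Theorem 4.2).

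Monotone transformations of objectives have been used to convexify efficient frontiers [6]. It is also classical that a continuous, strictly decreasing frontier in the plane can be straightened by rescaling, while this is generally impossible in higher dimensions [4, 8, 9]. That idea settles the planar case when $\operatorname{Min}A$ is closed (Proposition 3.2). To our knowledge, rates valid for all compact sets under rescaling have not been obtained before.

The positive results are stated for $A\subset[0,1]^n$. The general case follows by conjugating with a homothety.

## 2 Modulus of minimality

In our setting, the modulus of minimality of a point $x\in\operatorname{Min}A$, introduced in [1], is
$$\nu(r,x)=\sup\{\mu:\ \|z-x\|<r\ \text{ for all } z\in A \text{ with } z<x+\mu\mathbf 1\}.$$
The hypothesis of [1, Theorem 32] is that $\nu(r,x)\ge cr$ at all minimal points. We shall need such a bound only at selected points, and the selection will depend on $r$. A one-sided form is convenient.

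**Definition 2.1.** A point $x\in\operatorname{Min}A$ is *$(r,\mu)$-minimal* if
$$z\in A,\quad z<x+\mu\mathbf 1\quad\Longrightarrow\quad z\ge x-r\mathbf 1 .$$

By (DP), it suffices to test points $z\in\operatorname{Min}A$. The property persists when $r$ increases or $\mu$ decreases. It follows from $\nu(r,x)\ge\mu$, and for $\mu\le r$ it implies $\nu(2r,x)\ge\mu$.

The first lemma says that minimal points of compact sets are strictly minimal in the sense of [1]. The second is the argument of [1] applied at a single point.

**Lemma 2.2.** *Let $x\in\operatorname{Min}A$ and let $V$ be a neighbourhood of $x$. There is $\tau>0$ such that every $z\in A$ with $z\le x+\tau\mathbf 1$ lies in $V$.*

**Proof.** The compact sets $\{z\in A:z\le x+\tau\mathbf 1\}$ decrease to $\{x\}$ as $\tau\downarrow0$. ∎

**Lemma 2.3.** *If $x$ is $(r,\mu)$-minimal in $A$ and $\eta=d_H(A,A')<\mu/2$, then $x\in\operatorname{Min}A'+(r+\eta)B$.*

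**Proof.** Choose $x'\in A'$ within $\eta$ of $x$, then $z'\in\operatorname{Min}A'$ with $z'\le x'$, and then $z\in A$ within $\eta$ of $z'$. Since $z\le x+2\eta\mathbf 1$, we have $z\ge x-r\mathbf 1$. Hence $x-(r+\eta)\mathbf 1\le z'\le x+\eta\mathbf 1$. ∎

We also need a standard packing estimate.

**Lemma 2.4.** *Let $d\ge1$, $0<r\le1$ and $E\subset[0,2]^d$. Suppose that for all distinct $x,x'\in E$ we have $\|x-x'\|>4r$, and the relation $x'>x+r\mathbf 1$ fails. Then $E$ has at most $(5/r)^{d-1}$ points.*

**Proof.** Put $\pi(x)=(x_1-x_d,\dots,x_{d-1}-x_d)$. Suppose that $x\ne x'$ in $E$ and $\|\pi(x)-\pi(x')\|\le r$. Then $x'-x=\theta\mathbf 1+v$ with $\|v\|\le r$, so $|\theta|>3r$. One of the two points then exceeds the other by more than $r$ in every coordinate, which is excluded. It remains to cover $[-2,2]^{d-1}$ by at most $(5/r)^{d-1}$ cubes of side $r$. ∎

## 3 Lower Lipschitz continuity for two objectives

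**Theorem 3.1.** *Let $A\subset[0,1]^2$ be nonempty and compact, and let $0<\varepsilon\le1$. There is an $\varepsilon$-expanding rescaling $\Phi$ such that*
$$\operatorname{Min}\Phi(A)\subset\operatorname{Min}A'+\frac{900}{\varepsilon}\,d_H(\Phi(A),A')\,B$$
*for every nonempty compact $A'\subset\mathbb R^2$.*

**Proof.** **I. A curve through the minimal points.** Let $M^*$ consist of $\operatorname{Min}A$ and the points $(-1,2)$, $(2,-1)$. Distinct $y,y'\in M^*$ satisfy $(y_1-y_1')(y_2-y_2')<0$. Hence $y\mapsto y_1-y_2$ maps $\operatorname{cl}M^*$ homeomorphically onto a closed subset of $[-3,3]$. Let $P$ be the image of $M^*$, and call the components of $[-3,3]\setminus\operatorname{cl}P$ *gaps*.

Extend the inverse map affinely to each gap. This gives a continuous curve $\gamma:[-3,3]\to[-1,2]^2$ with $\gamma_1(p)-\gamma_2(p)=p$. The function $\gamma_1$ is nondecreasing and $\gamma_2$ is nonincreasing. Both are $1$-Lipschitz, and both are injective on $P$.

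Let $q\in\operatorname{cl}P\setminus P$. Then $\gamma(q)$ is a nonminimal point of $A$, so $\gamma(p)\le\gamma(q)$ for some $p\in P$. If $p<q$, then $\gamma_2$ is constant on $[p,q]$. Thus $(p,q)$ is a gap, and $q$ is a limit of points of $P$ from the right. The case $p>q$ is symmetric. Consequently, each gap $(c,c')$ is of one of three kinds:

- *regular*: $c,c'\in P$;
- *horizontal*: $c\in P$, $c'\notin P$, $\gamma_2$ is constant on the gap, and $P$ accumulates at $c'$ from the right;
- *vertical*: $c\notin P$, $c'\in P$, $\gamma_1$ is constant on the gap, and $P$ accumulates at $c$ from the left.

**II. An auxiliary function.** We construct a continuous nondecreasing function $u:[-3,3]\to[0,6]$ which is constant on every horizontal or vertical gap.

A *block* is an interval $[a,b]$ with $a<b$ in $P$, at whose ends $u$ has been defined, and whose *weight* $w=u(b)-u(a)$ is at least $b-a$. We start from the block $[-3,3]$, with $u(-3)=0$ and $u(3)=6$. Each block is subdivided by one of two rules.

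*Rule 1.* If $P$ meets the closed middle half of $[a,b]$, choose a point $x\in P$ there and define $u(x)$ by linear interpolation. The new blocks $[a,x]$ and $[x,b]$ have weights between $w/4$ and $3w/4$.

*Rule 2.* Otherwise the midpoint lies in a gap $(c,c')$ with $c-a\le w/4$ and $b-c'\le w/4$. If $c\in P$ and $c>a$, make $[a,c]$ a block of weight $w/4$. If $c'\in P$ and $c'<b$, do the same with $[c',b]$. Then proceed according to the kind of the gap.

- If the gap is regular, let $u$ be affine on it. Its increase there is at least $w/2$.
- If the gap is horizontal, let $u=u(c)$ on $[c,c']$. Put $R_i=2^{-i}(u(b)-u(c))$, so that $3w/4\le R_0\le w$. Choose points $b=x_0>x_1>\dots$ of $P$ with $0<x_i-c'\le R_i/2$, and set $u(x_i)=u(c)+R_i$. Each $[x_{i+1},x_i]$ is then a block of weight $R_i/2$. We call these blocks the *cascade* of the gap.
- If the gap is vertical, use the mirror image of the last construction.

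Every new block has weight at most $3w/4$. Interpolating affinely on the blocks of generation $g$ gives a nondecreasing map of $[-3,3]$ onto $[0,6]$, which is therefore continuous. Consecutive interpolants differ by at most $6(3/4)^g$, and we let $u$ be their limit.

A gap contained in a block is either selected by Rule 2 or contained in one of the new blocks. The lengths of blocks tend to zero, so every gap is eventually selected. Thus $u$ has the required properties.

**III. The rescaling.** An interval on which $\gamma_j$ is constant contains at most one point of $P$. It is therefore covered by the closures of at most two gaps, neither of them regular, and so $u$ is constant on it. Hence
$$u=u_1\circ\gamma_1,\qquad 6-u=u_2\circ\gamma_2$$
for some continuous nondecreasing functions $u_1,u_2:[-1,2]\to[0,6]$. Extend them to $\mathbb R$ by constants. Put
$$\delta=\varepsilon/6,\qquad \varphi_j(t)=t+\delta u_j(t),\qquad \Psi=\Phi\circ\gamma.$$
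Then $\Phi$ is $\varepsilon$-expanding, and for $p<q$ we have
$$\min\{\Psi_1(q)-\Psi_1(p),\ \Psi_2(p)-\Psi_2(q)\}\ge\delta\,(u(q)-u(p)),\tag{1}$$
$$\|\Psi(q)-\Psi(p)\|\le q-p+\delta\,(u(q)-u(p)).\tag{2}$$

Call a triple $a<x<b$ of points of $P$ an *$R$-bracket* if
$$b-a\le R,\qquad u(b)-u(a)\le R,\qquad \min\{u(x)-u(a),\,u(b)-u(x)\}\ge R/4 .$$
For such a triple, $\Psi(x)$ is $(2R,\delta R/4)$-minimal in $\Phi(A)$. Indeed, if $q\in P$ and $\Psi(q)<\Psi(x)+(\delta R/4)\mathbf 1$, then $a<q<b$ by (1), and (2) applies.

The construction provides two supplies of brackets.

- A block $[a,b]$ of weight $w$ which is not the closure of a gap gives a $w$-bracket $a<x<b$. Take for $x$ the point chosen in Rule 1, an end of the regular gap lying in $(a,b)$, or the point $x_1$ of the cascade.
- In a cascade, the points $x_i,x_{i+1},x_{i+2}$ form an $R_i$-bracket.

**IV. The estimate.** We claim that for every $\rho>0$, each point $\Psi(p)\in\operatorname{Min}\Phi(A)$ lies within $8\rho$ of an $(8\rho,\delta\rho/4)$-minimal point. For $\rho>6$ this is clear, since $\Phi(A)$ has diameter at most $2$. Let $\rho\le6$.

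Among the blocks $[a,b]$ with $a\le p<b$, take the last one whose weight $w$ is at least $\rho$. We show that either the claim holds for $p$, or
$$\Psi_1(q)\ge\Psi_1(p)+\delta\rho/2\quad\text{for all } q\in P,\ q>p.\tag{3}$$

If the block is the closure of a gap, then $p=a$, and (1) gives (3). If it is not, and $w\le4\rho$, then its $w$-bracket proves the claim.

Now let $w>4\rho$. By the choice of the block, no new block $[a',b']$ of weight at least $w/4$ satisfies $a'\le p<b'$. Hence Rule 2 was used, and either $p=c$ or $p$ lies in a cascade block of weight less than $\rho$.

If $p=c$ and the gap is regular, (1) gives (3). If $p=c$ and the gap is horizontal with $c'-c>\rho$, then $\gamma_1$ increases by more than $\rho$ across it, and (3) holds again.

In the remaining cases there is a cascade, with $R_0>2\rho$. Choose $j$ with $\rho\le R_j<2\rho$. Let $J$ be the closed interval between $x_j$ and the limit of the cascade. By (2), $\Psi(J)$ has diameter less than $2\rho$. A cascade block of weight less than $\rho$ has index at least $j$, so it lies in $J$. Thus either $p\in J$, or $p$ is joined to $J$ by a horizontal gap of length at most $\rho$. In both cases $\|\Psi(p)-\Psi(x_{j+1})\|\le3\rho$, and the $R_j$-bracket proves the claim.

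The mirror argument, using the blocks with $a<p\le b$, shows that either the claim holds or $\Psi_2(q)\ge\Psi_2(p)+\delta\rho/2$ for all $q\in P$ with $q<p$. If this inequality and (3) both hold, then $\Psi(p)$ is itself $(8\rho,\delta\rho/4)$-minimal. The claim follows.

Finally, let $\eta=d_H(\Phi(A),A')>0$ and take $\rho=9\eta/\delta$. By the claim and Lemma 2.3, each minimal point of $\Phi(A)$ lies within $16\rho+\eta\le900\eta/\varepsilon$ of a minimal point of $A'$. ∎

The order $1/\varepsilon$ is optimal. Let $A=\{(0,1),(\varepsilon,0)\}$ and let $\Phi$ be $\varepsilon$-expanding. After a shift to the left by at most $2\varepsilon$, the point $\Phi(\varepsilon,0)$ dominates $\Phi(0,1)$, and the two points are still at distance at least $1$.

Theorem 3.1 cannot be obtained by rescaling so as to satisfy the hypothesis of [1], as the next result shows.

**Proposition 3.2.** *A nonempty compact set $A\subset[0,1]^2$ has a rescaling $\Phi$ such that $\nu(r,x)\ge cr$ for some $c>0$, all $r>0$ and all $x\in\operatorname{Min}\Phi(A)$ if and only if $\operatorname{Min}A$ is closed.*

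**Proof.** If $\operatorname{Min}A$ is closed, all gaps are regular, and we may use $u(p)=p+3$ to define $\Phi$ as in Part III. By (1) and (2), every minimal point of $\Phi(A)$ is then $(r,\delta r/2)$-minimal for every $r>0$.

If $\operatorname{Min}A$ is not closed, then for any $\Phi$ there are minimal points $x^k$ of $\Phi(A)$ converging to a point $y$ which is dominated by some other $z\in\Phi(A)$. Then $\nu(r,x^k)\to0$ for $r<\|z-y\|$. ∎

## 4 Lower Hölder continuity for three or more objectives

We begin with the sufficiency of the integral condition. Stretching each axis just above the corresponding coordinate of a minimal point improves the modulus at that point. However, it also separates other points and may spoil their moduli. The main step of the proof bounds the number of repairs that this causes.

**Theorem 4.1.** *Let $n\ge3$, let $A\subset[0,1]^n$ be nonempty and compact, and let $0<\varepsilon\le1$. If a gauge $\omega$ satisfies*
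$$\int_0^1\frac{dt}{\omega(t)^{n-1}}<\infty,\tag{4}$$
*then there is an $\varepsilon$-expanding rescaling $\Phi$ such that $\operatorname{Min}$ is lower $\omega$-continuous at $\Phi(A)$.*

**Proof.** Put $r_k=2^{-k}$ and $t_k=\max\{t\in[0,1]:\omega(t)\le r_k\}$. The numbers $t_k$ are positive and decrease to $0$, and
$$\sum_{k\ge0}t_kr_k^{1-n}=\int_0^1\sum_{k:\ r_k\ge\omega(t)}r_k^{1-n}\,dt\le2\int_0^1\omega(t)^{1-n}dt<\infty .$$
Let $\mu_k=3t_k$ and $c_n=5^{n-1}+2n\,5^{n-2}$. Choose $k_0$ so that
$$c_n\sum_{k\ge k_0}\mu_kr_k^{1-n}\le\varepsilon/2 .\tag{5}$$
We call the integers $k\ge k_0$ *levels*. By (5), $\mu_k\le\min\{r_k,1/2\}$ at every level.

**I. The procedure.** We construct rescalings $\Phi^0=\mathrm{id},\Phi^1,\Phi^2,\dots$ and, for each level, a growing finite set $W_k\subset\operatorname{Min}A$, initially empty. At step $s\ge1$ we take the least level $k$ at which one of the following exists:

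- (a) a point $x\in\operatorname{Min}A$ with $\|\Phi^{s-1}(x)-\Phi^{s-1}(x')\|>4r_k$ for all $x'\in W_k$;
- (b) a point $x\in W_k$ such that $\Phi^{s-1}(x)$ is not $(r_k,\mu_k)$-minimal in $\Phi^{s-1}(A)$.

Such a level exists because some $W_k$ is empty. Choose one such point $x$. In case (a) we add $x$ to $W_k$ and call the step an *insertion*. In case (b) we call it a *repair*.

In both cases, Lemma 2.2 gives $\tau>0$ such that
$$z\in A,\quad z\le x+\tau\mathbf 1\quad\Longrightarrow\quad\Phi^{s-1}(z)\ge\Phi^{s-1}(x)-\tfrac12r_k\mathbf 1 .\tag{6}$$
We then *treat* $x$ by setting
$$\varphi_i^s(t)=\varphi_i^{s-1}(t)+\mu_k\min\{1,(t-x_i)_+/\tau\},\qquad i=1,\dots,n .$$
Since $\Phi^s(x)=\Phi^{s-1}(x)$ and $\Phi^s\ge\Phi^{s-1}$, (6) holds for $\Phi^s$ too. Also $\varphi_i^s(x_i+\tau)\ge\varphi^s_i(x_i)+\mu_k$. Therefore
$$\Phi^s(x)\ \text{ is }(r_k/2,\mu_k)\text{-minimal in }\Phi^s(A).\tag{7}$$
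We shall use repeatedly that the increment of $\varphi_i^s$ over any interval is nondecreasing in $s$.

Let $\Sigma_S$ be the sum of the numbers $\mu_k$ used in the first $S$ steps. We claim that
$$\text{if }\Sigma_S\le1,\text{ then at most }c_nr_k^{1-n}\text{ of the first }S\text{ steps have level }k.\tag{8}$$
Fix such an $S$ and a level $k$, and write $r=r_k$, $\mu=\mu_k$. For $s\le S$ we have $\Phi^s(A)\subset[0,2]^n$. After step $s$, the points of $\Phi^s(W_k)$ are minimal and more than $4r$ apart. By Lemma 2.4, there are at most $(5/r)^{n-1}$ insertions.

**II. Counting the repairs.** Consider a repair of $x$ at level $k$, made at step $s_1\le S$. Let $s_0<s_1$ be the last earlier step at which $x$ was treated at this level. By (b), there are $z\in A$ and an index $i$ such that
$$\Phi^s(z)<\Phi^s(x)+\mu\mathbf 1,\tag{9}$$
$$\varphi_i^s(x_i)-\varphi_i^s(z_i)>r\tag{10}$$
for $s=s_1-1$. By monotonicity of the increments, (9) holds for all $s<s_1$. Hence (7) gives
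$$\varphi_i^{s_0}(x_i)-\varphi_i^{s_0}(z_i)\le r/2 .\tag{11}$$

Let $s^*$ be the least $s$ for which (10) holds, so that $s_0<s^*<s_1$. Choose $t^*\in(z_i,x_i)$ with $\varphi_i^{s^*}(x_i)-\varphi_i^{s^*}(t^*)=r$. To the repair we attach the set
$$Q=\{i\}\times\{s_0+1,\dots,s^*\}\times(t^*,x_i).$$

Define a measure $\sigma$ on $\{1,\dots,n\}\times\{1,\dots,S\}\times\mathbb R$ by placing the Stieltjes measure of $\varphi_i^s-\varphi_i^{s-1}$ on the line with indices $(i,s)$. Its total mass is $n\Sigma_S\le n$. By (11), $\sigma(Q)\ge r/2$.

We next bound the overlap of the sets $Q$. Fix $(i,s,t)$ and consider the repairs at level $k$ whose sets contain this triple. They concern distinct points $x$, because two repairs of one point have disjoint ranges $\{s_0+1,\dots,s^*\}$. All these points belong to $W_k$ at step $s$, and each satisfies
$$0<\varphi_i^s(x_i)-\varphi_i^s(t)\le r .$$
Their images under $\Phi^s$ therefore remain more than $4r$ apart when the $i$-th coordinate is deleted.

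Suppose that two of them, $x$ and $x'$, satisfy $\varphi_j^s(x_j')>\varphi_j^s(x_j)+r$ for all $j\ne i$. Let $z$ be the point chosen for the repair of $x$. Since $\mu\le r$, (9) gives $z_j<x_j'$ for $j\neq i$. Moreover, $z_i<t<x_i'$. Thus $z<x'$, which contradicts the minimality of $x'$.

Lemma 2.4 with $d=n-1$ now shows that at most $(5/r)^{n-2}$ of the sets $Q$ contain $(i,s,t)$. Integrating with respect to $\sigma$, we find that there are at most $(2n/r)(5/r)^{n-2}$ repairs. Together with the bound for insertions, this proves (8).

**III. Passage to the limit.** If $\Sigma_{S-1}\le\varepsilon/2$, then $\Sigma_S\le1$, and (8) and (5) give $\Sigma_S\le\varepsilon/2$. By induction this holds for all $S$. Hence $\Phi^s$ converges uniformly to an $\varepsilon$-expanding rescaling $\Phi$, and each level is used only finitely often.

Fix a level $k$. For large $s$ the set $W_k$ no longer changes. Since the least available level is always taken, neither (a) nor (b) occurs at level $k$ for large $s$. As $W_k$ is finite, we obtain in the limit
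$$\operatorname{Min}\Phi(A)\subset\Phi(W_k)+4r_kB .$$
Each point of $\Phi(W_k)$ is $(r_k,\mu_k)$-minimal in $\Phi(A)$. Otherwise the strict inequalities (9) and (10) would hold for $\Phi$ with some $z$ and $i$, and hence for $\Phi^s$ with all large $s$.

Let $\eta=d_H(\Phi(A),A')\in(0,t_{k_0}]$, and choose a level $k$ with $t_{k+1}<\eta\le t_k$. Then $\eta<\mu_k/2\le r_k$ and $\omega(\eta)>r_k/2$. By Lemma 2.3,
$$\operatorname{Min}\Phi(A)\subset\operatorname{Min}A'+6r_kB\subset\operatorname{Min}A'+12\,\omega(\eta)B .\qquad∎$$

Condition (4) holds for $\omega(t)=t^\alpha$ with $0<\alpha<1/(n-1)$. It also holds if $\omega(t)=(t\log^\beta\frac1t)^{1/(n-1)}$ near $0$, with $\beta>1$. We now show that it is necessary.

**Theorem 4.2.** *For each $n\ge3$ there is a compact set $A\subset[0,1]^n$ with the following property. Let $\Phi$ be a rescaling and let $\omega$ be a gauge such that $\operatorname{Min}$ is lower $\omega$-continuous at $\Phi(A)$. Then*

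*(i) if $\Phi$ is expanding, $\omega$ satisfies (4);*

*(ii) for any $\Phi$, $\ \displaystyle\limsup_{t\downarrow0}\frac{\omega(t)^{n-1}}{t\log(1/t)}>0$.*

**Proof.** Let $D\subset[0,1]$ be a Cantor set of Lebesgue measure $|D|>0$ containing $0$ and $1$. Let $(a_j,b_j)$, $j\ge1$, be the components of $[0,1]\setminus D$. Every neighbourhood of a point of $D$ contains infinitely many $a_j$. We can therefore choose $w_j\in[0,1]^{n-2}$ so that the points $(a_j,w_j)$ are dense in $D\times[0,1]^{n-2}$. Put
$$Z=\{(t,1-t,w):t\in D,\ w\in[0,1]^{n-2}\},\qquad x^j=(a_j,1-b_j,w_j),$$
and $A=Z\cup\{x^j:j\ge1\}$. This set is compact, since $b_j-a_j\to0$. A comparison of the first two coordinates shows that every $x^j$ is minimal.

Let $\ell_j=\varphi_1(b_j)-\varphi_1(a_j)$, and let $N(\eta)$ be the number of indices with $\ell_j>\eta$. Then
$$\int_0^\infty N(\eta)\,d\eta=\sum_j\ell_j<\infty .\tag{12}$$
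For $\rho>0$ define
$$T(\rho)=|\varphi_1(D)|+\sum_j\min\{\ell_j,\rho\}=|\varphi_1(D)|+\int_0^\rho N(\eta)\,d\eta .$$
The function $T$ is positive and nondecreasing, and the $\rho$-neighbourhood of $\varphi_1(D)$ has measure at least $T(\rho)$.

Let $Z_0$ be the part of $Z$ with $w=0$, and let $e_1=(1,0,\dots,0)$. Consider the compact sets
$$A_\eta=\Phi(A)\cup\big(\Phi(Z_0)-\eta e_1\big),$$
which satisfy $d_H(\Phi(A),A_\eta)\le\eta$. If $\ell_j\le\eta$, then $\Phi(b_j,1-b_j,0)-\eta e_1\le\Phi(x^j)$. Hence every minimal point of $A_\eta$ whose last coordinate exceeds $\varphi_n(0)$ is one of the $N(\eta)$ points $\Phi(x^j)$ with $\ell_j>\eta$.

Put $\rho=L\omega(\eta)$, where $L\ge1$ is the constant of lower $\omega$-continuity. For small $\eta$ we have $\rho<\varphi_n(1/3)-\varphi_n(0)$. Then every $\Phi(x^j)$ with $x^j_n\ge1/3$ lies within $\rho$ of one of those $N(\eta)$ points. Delete the second coordinate and pass to the closure. It follows that the set
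$$\varphi_1(D)\times\prod_{i=3}^n\varphi_i([1/2,1])\subset\mathbb R^{n-1}$$
is covered by $N(\eta)$ cubes of side $2\rho$. Its $\rho$-neighbourhood is covered by the concentric cubes of side $4\rho$. Comparing volumes, we find $\kappa>0$ such that
$$N(\eta)\ge\kappa\,T(\omega(\eta))\,\omega(\eta)^{1-n}\quad\text{for all small }\eta>0.\tag{13}$$

If $\Phi$ is expanding, then $T\ge|\varphi_1(D)|\ge|D|>0$. Thus (12) and (13) give (i).

Suppose that (ii) fails. It still fails after we replace $\omega(t)$ by the larger gauge $\max\{\omega(t),t^{1/(n-1)}\}$. As $n\ge3$, we may therefore assume that $\omega(t)\ge\sqrt t$ for $t\le1$. For small $t$, (13) yields
$$T(\omega(t))\ge\int_t^{\sqrt t}N(\eta)\,d\eta\ge\kappa\,T(\omega(t))\int_t^{\sqrt t}\omega(\eta)^{1-n}d\eta .$$
So the last integral is at most $1/\kappa$. On the other hand, $\omega(\eta)^{n-1}=o(\eta\log\frac1\eta)$ and
$$\int_t^{\sqrt t}\frac{d\eta}{\eta\log(1/\eta)}=\log2,$$
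so that integral tends to infinity as $t\downarrow0$. This contradiction proves (ii). ∎

## 5 Final remarks

Consider the vector optimization problem
$$\mathcal K\text{-}\min\{f(x):x\in X\},$$
with $X$ nonempty and compact and $f:X\to\mathbb R^n$ continuous. For every rescaling, $f$ and $\Phi\circ f$ have the same efficient solutions. Choose $\Phi$ for $A=f(X)$ by Theorem 3.1 or Theorem 4.1. Let $\Gamma$ be any mapping with nonempty compact values which is upper and lower Lipschitz at $u_0$, with $\Gamma(u_0)=\Phi(f(X))$. If $n=2$, then $u\mapsto\operatorname{Min}\Gamma(u)$ is lower Lipschitz at $u_0$. If $n\ge3$ and a logarithmic gauge is used, it is lower Hölder at $u_0$ of every order below $1/(n-1)$. The sets $A_\eta$ in Theorem 4.2 form a Lipschitz family with one parameter, so the obstruction already occurs in this setting.

Since $\Phi^{-1}$ is nonexpansive for expanding $\Phi$, our bounds on the displacement of minimal points hold in the original units as well. The size of a perturbation, however, must be measured in the new scales. The map $\Phi$ depends on $A$. In general it cannot be Lipschitz, because a bi-Lipschitz rescaling preserves the Hölder order.

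Theorem 4.1 has no counterpart for upper continuity, even when all weakly minimal points are minimal. Given a gauge $\omega$, let $A\subset\mathbb R^3$ consist of $(0,1,0)$ and the points
$$p^j=(2^{-j},1-2^{-j},0),\qquad z^j=p^j+\big(2^{-j-2},2^{-j-2},\sqrt{\omega(1/j)}\big),\qquad j\ge1.$$
The only other point of $A$ below $z^j$ is $p^j$. For an expanding $\Phi$, the numbers $\ell_j=\varphi_1(z_1^j)-\varphi_1(p_1^j)$ are summable, so $2\ell_j\le1/j$ infinitely often. Moving $\Phi(z^j)$ by $-2\ell_je_1$ creates a minimal point at distance at least $\sqrt{\omega(1/j)}$ from $\operatorname{Min}\Phi(A)$. This distance is not $O(\omega(2\ell_j))$.

For $n\ge3$, Theorems 4.1 and 4.2 determine exactly the gauges that expanding rescalings can always achieve. For arbitrary rescalings, they show that $(t\log^\beta\frac1t)^{1/(n-1)}$ can always be achieved if $\beta>1$, and not always if $\beta<1$. We do not know whether rescalings that are allowed to shrink distances can always achieve $\beta=1$.
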